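# Exact Robust Time Series Analysis: Decoding Linear Recurrences from Any Fraction of Outliers Below One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a time series that obeys an unknown auto-regressive equation of order $d$ and has a constant fraction of its values replaced by outliers. Even without noise, known efficient methods need either an outlier fraction of about $1/d$ or well-conditioned dynamics. We remove both requirements. Our polynomial-time algorithm recovers **every** linear recurrence of order $d$ from $\tilde O(d^{9/2})$ observations, when outliers of arbitrary value occur at random times at any fixed rate below $1/2$. The characteristic roots may be repeated, clustered, stable or explosive, and the sample size does not depend on them. When the roots are positive, the outlier times may be **adversarial** too. This decodes the real sparse interpolation codes of Kaltofen and Pernet, on geometric evaluation points and at polynomial length, up to any fixed fraction of half their minimum distance. We also give a convex estimator that is stable under dense noise, and consistent at a nearly optimal rate when the noise is independent with median zero.

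## 1 Introduction

Trends, seasonal patterns, resonances and transients are all described by the auto-regressive equation
$$x_t=\sum_{i=1}^d w_ix_{t-i}+\varepsilon_t,\qquad 1\le t\le n.$$
An additive outlier changes a recorded value and leaves the underlying series alone. One such outlier enters $d+1$ regression equations. So when the outlier rate is well above $1/d$, nearly every equation can be wrong.

Bhatia, Jain, Kamalaruban and Kar [1] sought an efficient estimator that withstands a large fraction of additive outliers. Their guarantee allows $O(n/(\varrho\, d\log n))$ outliers, where $\varrho$ is at least the ratio of the extreme values of the spectral density. The tolerated fraction vanishes as the order grows, and also as a root approaches the unit circle.

Both difficulties are already present when $\varepsilon_t=0$. Prony's method recovers a linear recurrence from $2d$ consecutive clean values. At a constant outlier rate, such a run appears only after exponentially many observations. Convex and spectral methods need no clean run, but their guarantees deteriorate as roots cluster or move away from the unit circle.

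We show that neither restriction is necessary.

1. **Every recurrence, random outlier times (Theorem 6).** At any outlier rate $1/2-\eta$, recovery takes polynomial time and $\tilde O(d^{9/2}/\eta^2)$ observations. If the outliers have random signs, their rate may be $1-2\eta$.
2. **Positive roots, adversarial outlier times (Theorem 7).** Any $(1/2-\eta)n$ errors can be corrected in polynomial time once $n\ge C_\eta d^8$.
3. **Noise (Theorems 2 and 3).** A single convex program amplifies arbitrary dense noise by at most $2/\eta$, up to an exponentially small term. Under independent median-zero noise its mean squared error is $\tilde O(d/n)$, with no moment assumption.

The threshold $1/2$ is optimal, since at that rate the constant sequences $0$ and $1$ can produce the same data. Some restriction on the times or the roots is also needed. The indicator of the multiples of $d$ is a recurrence of order $d$, and $n/d$ adversarial errors erase it (compare [3, 4]).

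Our exact results concern the noiseless equation. For a series driven by innovations we bound the error of the cleaned series, and do not claim a consistent estimate of $w$. We have not optimized the powers of $d$.

**Paper Organization**: Section 3 treats the simpler problem of denoising one window. Section 4 gives the two exact decoders. All proofs are in the appendices.

## 2 Related Works

**Time Series**: Classical robust estimators for auto-regressions are surveyed in [2]. The propagation of outliers through residuals is studied in [5], and adversarially corrupted linear systems in [6]. Denoising an unknown recurrence under Gaussian noise is possible with no conditioning assumption [7, 8]. Theorem 3 is a counterpart of those results with outliers.

**Recurrences with Errors**: Comer, Kaltofen and Pernet [3] correct $O(n/d)$ errors by finding clean blocks. Kaltofen and Pernet [4] use clean arithmetic progressions instead, and show that the worst-case gain is essentially logarithmic. They also prove that $d$-sparse real polynomials evaluated at $n$ positive points form a code of distance $n-2d+1$. Efficient decoding up to half that distance is left open [4, Remark 3].

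**Spectrally Sparse Signals**: Chen and Chi [9] combine a Hankel nuclear norm with an $\ell_1$ loss. They correct a constant fraction of random outliers from $O(\mu^2d^2\log^3n)$ samples, where the incoherence $\mu$ is unbounded over recurrences of order $d$. For bounded $\mu$ their sample size is smaller than ours. Related methods also assume incoherence or separation [10, 11]. Separation-free Hankel recovery without outliers is studied in [12]. Chen and De [13] tolerate any rate below $1/2$ of randomly placed outliers, for bounded integer frequencies and chosen queries.

**Techniques**: Our convex program is a Gaussian-weighted version of the one in [9]. Its analysis uses $\ell_1$ concentration as in [13], decomposability as in [14], and ideas from regression with oblivious outliers [15, 16]. Section 4 uses a stable form of Berlekamp–Welch decoding [17] (see [18] for another), and the cancellation of conflicting votes from [19].

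## 3 Robust Denoising on a Window

**Problem Formulation and Notation**: Let $(Tu)_t=u_{t+1}$. A *recurrence* is a real two-sided sequence $u$ with $\chi(T)u=0$ for a real polynomial $\chi$ with $\chi(0)\neq0$. Its *order* $\operatorname{ord}u$ and its *roots* are the degree and roots of the minimal such $\chi$. It is uniquely a sum of terms $\omega^t\pi_\omega(t)$, where $\omega$ is a root and $\pi_\omega$ is a polynomial. For any coefficients and initial values, a noiseless AR($d$) series agrees on $[n]=\{1,\dots,n\}$ with a recurrence of order at most $d$.

Throughout, $\eta,\delta\in(0,1/2)$ and $L=\log(n/\delta)$. The letter $C$ denotes sufficiently large absolute constants. Operator and nuclear norms are written $\|\cdot\|$ and $\|\cdot\|_*$.

**Definition 1 (Random Outlier Times).** Let $S^+,S^-\subseteq[n]$ be random sets. Each includes every time independently with probability at most $1/2-\eta$, and their joint law is arbitrary. A vector $e$ is *admissible* if $\{t:e_t>0\}\subseteq S^+$ and $\{t:e_t<0\}\subseteq S^-$.

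Taking $S^+=S^-$ allows arbitrary values at random times. Taking the sets disjoint allows random signs at rate $1-2\eta$. The vector $e$ may be chosen with knowledge of the series and of both sets.

### 3.1 GHR: A Gaussian-Weighted Hankel Approach to Robust Denoising

Fix integers $s\le m$ and put $\Lambda=m^2/s^2$. A *window* consists of $2m+1$ consecutive times in $[n]$, which we re-index as $[-m,m]$. For $h\in\mathbb R^{[-2m,2m]}$ define
$$g_t=e^{-t^2/(2s^2)},\qquad \|h\|_g=\sum_{|t|\le m}g_t|h_t|,\qquad M(h)=\big(e^{-(i^2+j^2)/s^2}h_{i+j}\big)_{|i|,|j|\le m}.$$

> **Algorithm 1 (GHR).** With $\lambda=C\sqrt{L/s}$, return a minimizer of $\|y-z\|_g+\lambda\|M(z)\|_*$ over $z\in\mathbb R^{[-2m,2m]}$.

An ordinary Hankel matrix has short antidiagonals near its corners. An outlier there has low rank, so it cannot be told apart from signal. The Gaussian weights give every observed antidiagonal an effective length of order $s$, and make the corners negligible.

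### 3.2 Stability and Consistency Guarantees

**Theorem 2.** *Let $s\ge CD^2L/\eta^2$ and $\Lambda\ge C\log n$. With probability at least $1-\delta$, the following holds for all windows, all recurrences $v$ of order at most $D$, all vectors $\xi$ and all admissible $e$. On input $y=v+\xi+e$, GHR returns $z$ with*
$$\|z-v\|_g\le\frac2\eta\|\xi\|_g+\vartheta,\qquad \vartheta=e^{-\Lambda/20}\max_{|t|\le m}|v_t|.$$
*If also $\Lambda\ge CD\log n$ and every root of $v$ satisfies $|\log|\omega||\le m/(8s^2)$, then one may take $\vartheta=0$.*

Theorem 2 applies to an AR($d$) series with innovations. Take $v$ to be the forecast made just before the window, and $\xi$ the forecast error. The cleaning error is then $O(1/\eta)$ times the forecast error, plus $\vartheta$. Stationarity is not needed.

**Theorem 3.** *Let $y=x+\xi$, where $x$ is a recurrence of order at most $d$ and the $\xi_t$ are independent with*
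$$\max\{\Pr(\xi_t>u),\Pr(\xi_t<-u)\}\le\tfrac12-\eta\min(u/\sigma,1)\quad\text{for all }u>0.$$
*Suppose $\Gamma\ge\log(n+\max_{t\in[n]}|x_t|/\sigma)$ is known and $n\ge Cd^2L\sqrt\Gamma/\eta^2$. Then $O(\sqrt\Gamma)$ calls to GHR give $\hat x$ such that, with probability at least $1-\delta$,*
$$\frac1n\sum_{n/4\le t\le 3n/4}(\hat x_t-x_t)^2\le\frac{C\sigma^2dL\sqrt\Gamma}{\eta^2n}.$$

The hypothesis holds if $\xi_t$ is $N(0,\sigma^2)$ with probability $3\eta$ and is an arbitrary symmetric outlier otherwise. For $\eta\le1/4$ it also holds for $N(0,\sigma^2/(4\eta)^2)$. Hence the rate is optimal up to logarithms, even among sequences of period $d$.

Both theorems follow from two lemmas. The first controls the loss and the second controls the penalty.

**Lemma 4.** *Let $f_t$, $|t|\le m$, be independent random 1-Lipschitz functions with $f_t(0)=0$. For each $\rho>0$, with probability at least $1-\delta/(2n)$,*
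$$\sup_{\|M(h)\|_*\le\rho}\ \sum_{|t|\le m}g_t\big(\mathbb Ef_t(h_t)-f_t(h_t)\big)\le\lambda\rho/8.$$

**Lemma 5.** *In either case of Theorem 2, there are a vector $\bar v$ equal to $v$ on the window and an orthogonal projection $\Pi$ of rank at most $D$ such that, for all $h$,*
$$\|M(\bar v+h)\|_*-\|M(\bar v)\|_*\ge\tfrac12\|M(h)\|_*-3\|\Pi M(h^{\rm in})\|_*-2\vartheta.$$
*Here $h^{\rm in}$ is $h$ set to zero outside $[-m,m]$.*

## 4 Exact Robust Time Series Estimation

**Problem Formulation and Notation**: We observe $y=x+e$ on $[n]$, where $x$ is a recurrence of order at most $d$. We know a number $B\ge1$ such that $|x_t|\le e^B$ on $[n]$ and $|\log|\omega||\le B$ for every root. An algorithm *recovers* $x$ if, given $\zeta\in(0,1)$, it outputs $\hat x$ with $\max_{t\in[n]}|\hat x_t-x_t|\le\zeta$ in $\operatorname{poly}(n,B,\log(1/\zeta))$ bit operations. The sample size will depend on neither $B$ nor $\zeta$.

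For rational coefficients and initial values of known bit size, rounding by continued fractions then gives $x$ exactly. The Berlekamp–Massey algorithm gives its minimal equation.

**Theorem 6.** *Let $n\ge C\eta^{-2}d^{9/2}\log^{3/2}(n/\delta)$. There is a deterministic algorithm that, with probability at least $1-\delta$ over $S^\pm$, recovers every recurrence of order at most $d$ from every admissible corruption.*

**Theorem 7.** *For each $\eta$ there is $C_\eta$ such that, for $n\ge C_\eta d^8$, a deterministic algorithm recovers every recurrence of order at most $d$ with positive real roots from any $(1/2-\eta)n$ errors.*

If $F$ is a $d$-sparse real polynomial and $a>0$, then $F(a^t)$ is a recurrence with positive roots. So Theorem 7 decodes the codes of [4] on geometric progressions. It does not reach exactly half the distance, and it does not cover arbitrary evaluation points.

Both algorithms keep an estimate $\hat x$ that is itself a recurrence of small order. The residual $r=x-\hat x$ is then also a recurrence, and we observe it through $y-\hat x=r+e$ with the same outliers. Each round learns $r$ somewhere to high *relative* accuracy and corrects one group of roots.

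**Cells.** Put $\mu_k=\theta+k/n$, keeping only the integers $k$ with $|\mu_k|\le B+1$. For $\omega\in\mathbb C\setminus\{0\}$ define
$$\operatorname{dep}_k(\omega)=\min\{\log|\omega|-\mu_k,\ \mu_k+1/n-\log|\omega|\}.$$
For Theorem 7 we include a third term, $1/n-|\arg\omega|$, in this minimum. *Cell $k$* is the set where $\operatorname{dep}_k>0$. We write $u^k$ for the part of a recurrence $u$ whose roots lie in cell $k$. We call $u$ *$c$-deep* if each of its roots has depth at least $c$ in some cell.

Let $\gamma=1/(7dn)$ and try the offsets $\theta=i/((2d+1)n)$, $0\le i\le 2d$. Each root of $x$ is too shallow for at most one offset. Hence $x$ is $\gamma$-deep for a majority of them. We run the algorithm for every offset, abort runs that exceed the time bound, and output the coordinatewise median. We may therefore assume that $x$ is $\gamma$-deep.

**The envelope.** The estimate $\hat x$ will always be $\gamma/2$-deep, with $\operatorname{ord}r\le Q$ for a parameter $Q$. Put
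$$\kappa=\gamma/(10Q),\qquad K=n^{CQ},\qquad P=\log K.$$
A *block* consists of $2Q$ consecutive times in $[n]$. Define
$$u^{\tau,\alpha}_t=e^{-\alpha t}u_{\tau+t},\qquad N_k(u,\tau)=\max_{t\in[n]}|u^k_t|e^{\mu_k(\tau-t)},\qquad H(\tau)=\max_k\log N_k(r,\tau).$$
Each $N_k(\cdot,\tau)$ is a seminorm. If $r\ne0$, then $H$ is convex and piecewise affine on $\mathbb R$, with at most one piece for each nonzero $r^k$. Its *slopes at $\tau$* are the $\mu_k$ for which $k$ attains the maximum. Clearly
$$|r_t|\le Qe^{H(t)}\qquad(t\in[n]).\tag{1}$$

The next lemma turns local information into a correction that is valid on all of $[n]$.

**Lemma 8 (Correction).** *Let $r\neq0$, and suppose all slopes of $H$ on the block starting at $\tau$ are within 1 of $\alpha$. We are given $0<\epsilon\le1/(2K)$ and $f$ with $|f_j-r^{\tau,\alpha}_j|\le\epsilon e^{H(\tau)}$ for $0\le j<2Q$. Call $k$ near if $|\mu_k-\alpha|\le1$. We can compute*

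- *a $\kappa$-deep recurrence $p$ of order at most $Q$ with roots in near cells, and*
- *for each near $k$, a $\gamma/2$-deep recurrence $q_k$ with roots in cell $k$ and $\operatorname{ord}q_k\le\operatorname{ord}x^k$,*

*such that $N_k(r-p,\tau)$ and $N_k(x-q_k,\tau)$ are at most $K^5\epsilon e^{H(\tau)}$ for every near $k$.*

### 4.1 ERTSE: An Iterative Refinement Approach for Random Outlier Times

Take $Q=D=2d$, $s=\lceil CD^2L/\eta^2\rceil$ and $m=\lceil20s\sqrt P\rceil$. Cut $[n]$ into consecutive *segments* of $6m+1$ times, ignoring any remainder. Put $\zeta_0=\zeta K^{-3}e^{-3(B+1)n}$.

> **Algorithm 2 (ERTSE).** Start with $\hat x=0$ and repeat:
>
> 1. For each segment centre $\tau$, each $\tau'\in\{\tau,\tau\pm2m\}$ and each $\alpha\in\{\mu_k\}$, run GHR on $(y-\hat x)^{\tau',\alpha}$. Call the output $z[\tau',\alpha]$, and put $V(\tau',\alpha)=\log\max_{0\le j<2Q}|z[\tau',\alpha]_j|$. Return $\hat x$ if every $V$ is at most $\log\zeta_0$.
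> 2. For each centre, let $\alpha(\tau)$ maximize $\min\{V(\tau-2m,\alpha)+2m\alpha,\ V(\tau+2m,\alpha)-2m\alpha\}$.
> 3. Find $2d+1$ consecutive segments whose values $\alpha(\cdot)$ differ pairwise by at most $6P/m$. Let $\tau$ be the middle centre and $\alpha=\alpha(\tau)$.
> 4. Apply Lemma 8 with $f=z[\tau,\alpha]$ and $\epsilon=K^{-7}$. For the $k$ maximizing $N_k(p,\tau)$, replace $\hat x^k$ by $q_k$.

**Lemma 9.** *On the event of Theorem 2, suppose $r\ne0$ occupies at most $d$ cells. Then Step 3 succeeds, and the input to Step 4 satisfies the hypotheses of Lemma 8.*

### 4.2 ERTSE+: Refinement with Witnesses for Adversarial Outlier Times

An adversary can forge entire stretches of the series, so some corrections will be false. We therefore attach a set of witness times to each correction, and delete the witnesses when two corrections conflict. Take
$$Q=\lceil3d^3/\eta\rceil,\quad n_1=10Q^2,\quad n_2=\lceil2n_1/\eta\rceil,\quad \ell=\lceil100Q^2/\eta^2+10P\rceil,\quad \zeta_1=\frac{\zeta_0e^{-(B+1)n}}{2Q}.$$
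Cut $[n]$ into *intervals* $I=[\tau,\tau+\ell)$, ignoring any remainder. Let $U$ be the set of undeleted times.

A *proposal* from $I$ is a triple $(k,p,q)$ that satisfies the following checkable conditions, where $\nu=N_k(p,\tau)$.

- $p$ is $\kappa$-deep, $\operatorname{ord}p\le Q$ and $\nu\ge\zeta_1$.
- $q$ is $\gamma/2$-deep with roots in cell $k$, $\operatorname{ord}q\le d$ and $N_k(q-\hat x-p,\tau)\le\nu/10$.
- More than half of the times in $U\cap I$, and at least $n_2$ of them, *agree*. This means $|y_t-\hat x_t-p_t|\le\nu e^{\mu_k(t-\tau)}/(10K)$.

The *margin* of a set of times is its number of clean times minus its number of errors. Put $\beta=e^{-50/\eta}/4$ and $W=\ell+10\ell/\beta$. An interval is *useful* if $U\cap I$ has margin at least $\eta\ell/4$ and $H$ is affine on $[\tau-W,\tau+W]$.

**Lemma 10.** *If $n_1$ clean times agree with a proposal, then $N_k(r,0)\ge0.9N_k(p,0)$ and $N_k(x-q,0)\le0.2N_k(p,0)$.*

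**Lemma 11.** *There is a polynomial-time search that returns at most one proposal per interval. It returns one from every useful interval with $e^{H(\tau)}\ge2\zeta_1$.*

To *reset* means to put $\hat x=0$ and, for every $k$, to put $A_k=\emptyset$ and $\rho_k=Ke^{3(B+1)n}$. The number $\rho_k$ is the currently claimed bound on $N_k(r,0)$, and $A_k$ is its witness set.

> **Algorithm 3 (ERTSE+).** Start with $U=[n]$ and no active cells, and reset. Repeat:
>
> 1. Return $\hat x$ if $|y_t-\hat x_t|\le\zeta_0$ for at least $(1/2+\eta)n$ times in $[n]$.
> 2. Search for proposals. If none concerns an active cell, activate every cell proposed by at least $\eta n/(2d\ell)$ intervals, and go to Step 1.
> 3. Take a proposal $(k,p,q)$ with $k$ active, and a set $A$ of $n_2$ agreeing times.
> 4. If $0.9N_k(p,0)\le\rho_k$, put $\hat x^k=q$, $\rho_k=0.2N_k(p,0)$ and $A_k=A$. Otherwise delete $A\cup A_k$ from $U$ and reset. Active cells stay active.

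Appendix B proves these lemmas and both theorems.

## A Supplementary Material for Robust Denoising

### A.1 The Weighted Hankel Matrix

Since $i^2+j^2=((i+j)^2+(i-j)^2)/2$, we have
$$M(h)=\sum_tg_th_tB_t,\qquad (B_t)_{ij}=g_{i-j}\mathbf 1\{i+j=t\}.$$
The matrices $B_t$ are symmetric, have disjoint supports and satisfy $\|B_t\|\le1$. Each has an entry that is at least $1/2$. Each $B_t^2$ is diagonal, so
$$\Big\|\sum_tB_t^2\Big\|\le\sum_{j\in\mathbb Z}g_j^2\le3s.$$
For $|t|\le m$, the number $F_t=\|B_t\|_F^2$ is a sum of $e^{-j^2/s^2}$ over a set of integers $j\equiv t\pmod 2$ that includes all those with $|j|\le s$. Thus $s/3\le F_t\le2s$. Consequently, if $h$ is supported on the window and $\Pi$ is a projection of rank at most $D$,
$$\|\Pi M(h)\|_*\le\min\Big\{D\|h\|_g,\ \Big(2Ds\sum_tg_th_t^2\Big)^{1/2}\Big\}.\tag{2}$$
The lower bound on $s$ gives $3\lambda D\le\eta/2$.

### A.2 Main Results

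**Proof of Theorem 2.** For admissible $e$, checking signs gives
$$|e_t-h_t|-|e_t|\ge|h_t|-2\cdot\mathbf 1_{S^+}(t)(h_t)_+-2\cdot\mathbf 1_{S^-}(t)(h_t)_-.$$
Apply Lemma 4 with $\rho=1$ to $f_t(u)=-\mathbf 1_{S^\pm}(t)u_\pm$, for both signs and all windows. By homogeneity, with probability at least $1-\delta$ we have, for all $h$ and all admissible $e$,
$$\|e-h\|_g-\|e\|_g\ge2\eta\|h\|_g-\tfrac\lambda2\|M(h)\|_*.$$
Put $h=z-\bar v$ and compare the objective at $z$ and at $\bar v$. By Lemma 5 and (2), the terms in $\|M(h)\|_*$ cancel, leaving
$$0\ge-2\|\xi\|_g+(2\eta-3\lambda D)\|h\|_g-2\lambda\vartheta.$$
The claim follows from $3\lambda D\le\eta/2$. ∎

**Proof of Theorem 3.** Take $D=d$, $m=\lfloor n/5\rfloor$ and $s=\lfloor m/\sqrt{C\Gamma}\rfloor$. Then Lemma 5 applies to $v=x$ with $\vartheta\le\sigma$.

Fix a window and let $f_t(u)=|\xi_t-u|-|\xi_t|$. For $u>0$ we have $\mathbb Ef_t(u)=\int_0^u(1-2\Pr(\xi_t>u'))\,du'$, and symmetrically for $u<0$. Hence
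$$\mathbb Ef_t(u)\ge\eta\psi(u),\qquad\psi(u)=\min(u^2/\sigma,|u|).$$
Apply Lemma 4 with $\rho=100\lambda ds\sigma/\eta$.

Split $h^{\rm in}=h'+h''$, where $h'$ holds the entries of size at most $\sigma$. Put $Z=\sum g_t(h'_t)^2$. By (2) and the arithmetic–geometric mean inequality,
$$3\lambda\|\Pi M(h^{\rm in})\|_*\le3\lambda\sqrt{2dsZ}+\frac\eta2\|h''\|_g\le\frac\eta2\sum_{|t|\le m}g_t\psi(h_t)+\frac{9\lambda^2ds\sigma}\eta.$$
Let $\Phi(h)$ be the objective at $\bar v+h$ minus the objective at $\bar v$. Since $9\lambda^2ds\sigma/\eta+2\lambda\sigma\le\lambda\rho/8$, every $h$ with $\|M(h)\|_*\le\rho$ satisfies
$$\Phi(h)\ge\frac\eta2\sum_{|t|\le m}g_t\psi(h_t)+\frac\lambda2\|M(h)\|_*-\frac{\lambda\rho}4.$$
This is positive when $\|M(h)\|_*=\rho$. As $\Phi$ is convex and $\Phi(0)=0$, a minimizer lies inside this ball. It therefore satisfies
$$\sum_{|t|\le m}g_t\psi(h_t)\le\frac{\lambda\rho}{2\eta}=O(\sigma dL/\eta^2).$$
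Also $g_t|h_t|=|\langle B_t,M(h)\rangle|/F_t\le3\rho/s\le50\sigma$. For $|t|\le s$ we have $g_t\ge1/2$, so $h_t^2=O(\sigma\psi(h_t))$. Thus $\sum_{|t|\le s}h_t^2=O(\sigma^2dL/\eta^2)$.

Cover $[n/4,3n/4]$ by $O(\sqrt\Gamma)$ such central ranges and take a union bound. ∎

### A.3 Loss and Penalty Bounds

**Proof of Lemma 4.** Let $\varsigma_t$ be independent uniform signs. By symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12], the expected supremum is at most an absolute constant times
$$\mathbb E\sup_h\sum_{|t|\le m}\varsigma_tg_th_t=\mathbb E\sup_h\Big\langle\sum_{|t|\le m}\frac{\varsigma_tB_t}{F_t},M(h)\Big\rangle\le\rho\,\mathbb E\Big\|\sum_{|t|\le m}\frac{\varsigma_tB_t}{F_t}\Big\|.$$
For symmetric $N\times N$ matrices, $\mathbb E\|\sum\varsigma_tA_t\|\le(2\|\sum A_t^2\|\log(2N))^{1/2}$ by [21, Theorem 4.1.1]. Here $\|\sum A_t^2\|\le27/s$, so the expectation is $O(\rho\sqrt{L/s})$.

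For fixed $h$, the $t$-th summand ranges over an interval of length at most $2g_t|h_t|$. The squares of these lengths sum to at most $12\|M(h)\|_F^2/s\le12\rho^2/s$. By the functional Hoeffding inequality [22, Theorem 3.26], the supremum exceeds its mean by $u$ with probability at most $\exp(-su^2/(48\rho^2))$. A large enough constant in $\lambda$ completes the proof. ∎

**Proof of Lemma 5.** Let $J$ be the coordinate projection onto $|i|>m/4$. We first write $M(\bar v)=M_0+M_1$, where $\|M_1\|_*\le\vartheta$ and $M_0$ is symmetric of rank at most $D$. We require that the projection $\Pi$ onto the range of $M_0$ satisfy $\|\Pi J\|\le1/(48Dm)$.

*General roots.* Let $\bar v=v^{\rm in}$ and $M_0=(I-J)M(\bar v)(I-J)$. This is a diagonally rescaled Hankel matrix of $v$, so its rank is at most $D$. Also $\Pi J=0$. Every entry of $M_1$ is at most $e^{-\Lambda/16}\max|\bar v_t|$ in size. Summing the entries gives $\|M_1\|_*\le\vartheta$.

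*Restricted roots.* Let $\bar v=v$ and $M_1=0$. A unit vector in the range of $M_0$ has entries $e^{-i^2/s^2}u_i$, where $u$ satisfies the equation of $v$. In particular $|u_j|\le e$ for $|j|<D$.

A complex solution of an equation of order $q$ with roots in the closed unit disc satisfies
$$\max_{0\le t\le m}|u_t|\le(3m)^q\max_{0\le j<q}|u_j|.$$
This follows by induction on $q$: the sequence $u'=(T-\omega)u$ solves an equation of order $q-1$, and $|u_t|\le|u_0|+\sum_{j<t}|u'_j|$.

Rescaling exponentially, in each direction of time, gives $|u_i|\le e(3m)^De^{m|i|/(8s^2)}$. So the entries with $|i|>m/4$ are at most $e(3m)^De^{-\Lambda/32}$. This gives the required bound on $\|\Pi J\|$ when $\Lambda\ge CD\log n$.

*Conclusion.* Put $X=M(h)$ and $\Pi'=I-\Pi$. Passing to diagonal blocks does not increase the nuclear norm. Hence
$$\|M_0+X\|_*\ge\|M_0+\Pi X\Pi\|_*+\|\Pi'X\Pi'\|_*\ge\|M_0\|_*+\|X\|_*-3\|\Pi X\|_*.$$
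If $|t|>m$ and $|i|\le m/4$, then $|2i-t|>m/2$. So for $|t|>m$,
$$\|\Pi B_t\|\le\|\Pi J\|+e^{-\Lambda/8}\le1/(24Dm).$$
Also $g_t|h_t|\le2\|X\|$. Summing over these $2m$ indices gives $\|\Pi M(h-h^{\rm in})\|_*\le\|X\|_*/6$. Finally, restoring $M_1$ costs at most $2\vartheta$. ∎

## B Supplementary Material for Exact Recovery

We first argue in exact arithmetic. Section B.4 treats finite precision.

### B.1 Separating and Correcting Groups of Roots

**Lemma 12.** *Let $u$ have order at most $2Q$, and let $0\le c\le\gamma$. Suppose every root of $u$ satisfies $|\operatorname{dep}_k(\omega)-c|\ge\kappa$. Let $u'$ be the part of $u$ whose roots have $\operatorname{dep}_k>c$. Then for $|\alpha-\mu_k|\le1$, $|t|\le n$ and every polynomial $\phi$,*
$$\big|\big(\phi(T)(u')^{\tau,\mu_k}\big)_t\big|\le\sqrt K\ \sup_{\omega\in\text{cell }k}|\phi(e^{-\mu_k}\omega)|\ \max_{0\le j<2Q}|u^{\tau,\alpha}_j|.$$

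*Proof.* Replacing $\alpha$ by $\mu_k$ costs a factor $e^{2Q}$. After shifting and rescaling we may assume $\tau=\mu_k=0$. Let
$$\chi(z)=\prod_\omega\frac{z-\omega}{\max(1,|\omega|)}=\sum_i\chi_iz^i,$$
with roots counted by multiplicity. Then $\sum|\chi_i|\le4^Q$. For large $|z|$,
$$\sum_{j\ge0}u_jz^{-j-1}=\frac{G(z)}{\chi(z)},\qquad G(z)=\sum_{0\le j<i}u_j\chi_iz^{i-j-1}.$$
The residue of $z^tG/\chi$ at $\omega$ is $\omega^t$ times a polynomial in $t$. These residues sum to $u_t$ for $t\ge0$, so they are the terms of $u$. Therefore, for all integers $t$,
$$(\phi(T)u')_t=\frac1{2\pi i}\oint_{\partial\{\operatorname{dep}_k>c\}}\phi(z)z^t\frac{G(z)}{\chi(z)}\,dz.$$
The contour has bounded length and lies in $1\le|z|\le e^{1/n}$. Each root differs from each contour point by at least $\kappa$ in log-modulus or in angle. So $|\chi|\ge(\kappa/2)^{2Q}$ on the contour. There we also have $|z^t|\le e$ and $|G|\le2eQ4^Q\max_{0\le j<2Q}|u_j|$. Since $1/\kappa=n^{O(1)}$, the claim follows. ∎

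Taking $c=0$ and $\phi=1$, every $\kappa$-deep $u$ of order at most $2Q$ satisfies
$$N_k(u,\tau)\le K\max_{0\le j<2Q}|u_j^{\tau,\alpha}|\qquad(\tau\in[n],\ |\alpha-\mu_k|\le1).\tag{3}$$
In particular $N_k(x,0)\le Ke^{3(B+1)n}$.

**Lemma 13.** *Let $c_0\in\{0,\gamma/2\}$, and let $u$ be an unknown $(c_0+\gamma/2)$-deep recurrence of order at most $Q$. We are given $\epsilon'>0$ and $f$ with $|f_j-u_j^{\tau,\alpha}|\le\epsilon'$ for $0\le j<2Q$. We can compute a $(c_0+2\kappa)$-deep $p$ with roots in near cells, such that $\operatorname{ord}p\le\operatorname{ord}u$ and $N_k(u-p,\tau)\le K\epsilon'$ for every near $k$.*

*Proof.* For $q=0,1,\dots$, minimize the Euclidean norm of $\chi(T)f$ on its $2Q-q$ available positions. The minimum is over real polynomials $\chi$ of degree at most $q$ with unit coefficient vector. Stop at the first $q$ for which it is at most $3Q\epsilon'$. The equation of $u^{\tau,\alpha}$ gives at most $2Q\epsilon'$, so $q\le\operatorname{ord}u$. Perturb $\chi$ so that $\chi_0\chi_q\ne0$, keeping the norm at most $4Q\epsilon'$.

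Write $\chi$ as a constant times $\prod(z-\omega)/\max(1,|\omega|)$. The constant has modulus at least $2^{-q}$. On a block, each linear factor has a right inverse of sup-norm at most $2Q$: solve forwards if $|\omega|\le1$, and backwards otherwise. Thus the least-norm solution of $\chi(T)h=\chi(T)f$, which is real, has size at most $(4Q)^{Q+2}\epsilon'$.

Extend $f-h$ by the equation $\chi$, and undo the shift and rescaling. This gives a recurrence $p'$ of order at most $q$ with $|(u-p')_j^{\tau,\alpha}|\le\sqrt K\epsilon'$ on the block.

For each near $k$, choose $c\in[c_0+\kappa,c_0+\gamma/2-\kappa]$ at distance at least $\kappa$ from $\operatorname{dep}_k(\omega)$ for all roots $\omega$ of $p'$. This is possible because the excluded length is at most $2Q\kappa=\gamma/5$. Let $p^k$ be the part of $p'$ with $\operatorname{dep}_k>c$. Every root of $u$ has $\operatorname{dep}_k\ge c+\kappa$ or $\operatorname{dep}_k\le0$. So Lemma 12 applies to $u-p'$ and gives the stated bound on $u^k-p^k$. ∎

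**Proof of Lemma 8.** Let $\hat h=\max_{0\le j<2Q}|f_j|$. By (1), (3) and the slope hypothesis,
$$e^{H(\tau)}/(2K)\le\hat h\le2Ke^{H(\tau)}.$$
Apply Lemma 13 to $u=r$ with $c_0=0$ and $\epsilon'=2K\epsilon\hat h$. This gives $p$ with $N_k(r-p,\tau)\le K\epsilon'$ for near $k$.

For each near $k$ we have $x^k-(\hat x^k+p^k)=r^k-p^k$. Apply Lemma 13 again to $u=x^k$, with $c_0=\gamma/2$, $\alpha=\mu_k$, data $(\hat x^k+p^k)^{\tau,\mu_k}$ and tolerance $K\epsilon'$. Let $q_k$ be the part of the output in cell $k$. Its error is at most $K^2\epsilon'\le K^5\epsilon e^{H(\tau)}$. ∎

### B.2 Convergence Analysis for ERTSE

**Proof of Lemma 9.** Multiplying by $e^{-\alpha t}$ preserves the signs of the outliers. The event of Theorem 2 is uniform over recurrences, so it applies to $v=r^{\tau,\alpha}$ even though $\hat x$ depends on the data.

Suppose all slopes of $H$ on $[\tau-m,\tau+m]$ are within $b$ of $\alpha$. Since $\Lambda\ge400P$ and $g_j\ge1/2$ on the block, Theorem 2 and (1) give
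$$\max_{0\le j<2Q}|z[\tau,\alpha]_j-r_j^{\tau,\alpha}|\le K^{-19}e^{H(\tau)+bm},\qquad V(\tau,\alpha)\le H(\tau)+bm+P.\tag{4}$$
If $b=0$, then (3) also gives
$$V(\tau,\alpha)\ge H(\tau)-2P.\tag{5}$$

Call a segment *straight* if $H$ is affine on it. Consider a straight segment with centre $\tau$ and slope $\mu$. By (4), the score of $\alpha$ in Step 2 is at most
$$H(\tau)-2m|\alpha-\mu|+m|\alpha-\mu|+P.$$
By (5), the score of $\mu$ is at least $H(\tau)-2P$. Hence $|\alpha(\tau)-\mu|\le3P/m$.

The function $H$ has at most $d$ pieces. Since $m=O(\eta^{-2}d^{5/2}L^{3/2})$, the bound on $n$ gives $(n-1)/d\ge(2d+3)(6m+1)$. So one piece contains $2d+1$ consecutive segments, and Step 3 succeeds.

Now take any run of segments accepted in Step 3. At most $d-1$ segments fail to be straight. So the run has a straight segment on each side of its middle one. Both their slopes are within $9P/m$ of the chosen $\alpha$. By convexity, the same holds for all slopes on the middle segment. Since $9P/m\le1$, and (4) bounds the error by $K^{-10}e^{H(\tau)}$, Lemma 8 applies. ∎

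**Proof of Theorem 6.** Work on the event of Theorem 2. By induction, Lemmas 8 and 9 maintain $\operatorname{ord}\hat x^k\le\operatorname{ord}x^k$ for all $k$. So $r$ has order at most $2d$ and occupies at most $d$ cells.

In Step 4, the errors from Lemma 8 are at most $K^{-2}e^{H(\tau)}$. A cell attaining $H(\tau)$ is near. Hence the selected cell has $N_k(r,\tau)\ge e^{H(\tau)}/2$, and the update at least halves $N_k(r,0)$. The other cells are unchanged.

If Step 1 does not stop, then (4) gives $H\ge\log\zeta_0-P-3(B+1)n$ on $[1,n]$. So each updated cell has $\log N_k(r,0)\ge\log\zeta_0-O(P+Bn)$ before the update. The number of rounds is therefore $O(d(P+Bn+\log(1/\zeta)))$.

Suppose Step 1 stops with $r\ne0$. Applying (5) on a straight segment gives $H\le\log\zeta_0+2P$ at its centre. The slopes of $H$ are at most $B+1$ in size, so (1) gives $|r_t|\le\zeta$ on $[n]$. ∎

### B.3 Convergence Analysis for ERTSE+

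**Lemma 14.** *Let $u$ have order at most $2Q$ and roots with $|\arg\omega|\le1/n$. If $|u_t|\le\epsilon e^{\alpha t}$ at $n_1$ times in $[n]$, then the same inequality holds throughout some block.*

*Proof.* Extend $u$ to a real exponential polynomial on $[0,n]$, using principal logarithms of the roots. We use Pólya's factorization [23]. A pair of exponents $a\pm i\varphi$ with $|\varphi|\le1/n$ has the positive solution $e^{at}\cos(\varphi t)$ on $[0,n]$. Its second-order operator therefore factors into two first-order operators with smooth real coefficients.

Thus each of the functions $u(t)\pm\epsilon e^{\alpha t}$ is annihilated by a product of at most $2Q+1$ such operators. By Rolle's theorem, each is identically zero or has at most $2Q$ zeros. The set where the inequality holds is consequently a union of at most $4Q+1$ intervals. One of them contains at least $n_1/(4Q+1)\ge2Q$ of the given times. ∎

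**Proof of Lemma 10.** At clean times, $y-\hat x-p=r-p$. Lemma 14 and (3), both with $\alpha=\mu_k$, give $N_k(r-p,\tau)\le\nu/10$. The triangle inequality now gives both conclusions at $\tau$. Multiplying by $e^{-\mu_k\tau}$ gives them at $0$. ∎

**Lemma 15 (Stable Berlekamp–Welch).** *Let $f$ be given on $U'\subseteq\{0,\dots,\ell-1\}$. Suppose a polynomial $\pi$ of degree at most $j$ satisfies $|f_t-\pi(t/\ell)|\le\epsilon$ at more than $(|U'|+j)/2$ points. We can compute $\tilde\pi$ with $|\tilde\pi-\pi|\le e^{7\ell}\epsilon$ on $[0,1]$.*

*Proof.* Polynomial norms below are norms of coefficient vectors. Put $b=\lfloor(|U'|-j-1)/2\rfloor$. There are at most $b$ bad points and at least $N=b+j+1$ good points. Minimize
$$\sum_{t\in U'}\big(E(t/\ell)f_t-G(t/\ell)\big)^2\quad\text{over }\|E\|_2=1,\ \deg E\le b,\ \deg G\le b+j.$$
This is a least singular vector computation. Taking $E$ to vanish at the bad points and $G=E\pi$ shows that the minimum is at most $\ell^2\epsilon^2$. So the minimizer has $|E\pi-G|\le2\ell\epsilon$ at the good points.

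Interpolate at $N$ good points. Their spacing is at least $1/\ell$. So on the unit circle the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^{N-1}\frac{(2\ell)^{N-1}}{i!(N-1-i)!}\le e^{4\ell}.$$
Hence $\|E\pi-G\|_2\le2\ell e^{4\ell}\epsilon$.

Let $\tilde\pi$ minimize $\|E\tilde\pi-G\|_2$ over polynomials of degree at most $j$. The Mahler measure of a polynomial $A$ is multiplicative and lies between $2^{-\deg A}\|A\|_1$ and $\|A\|_2$. Therefore
$$\|\pi-\tilde\pi\|_1\le2^{b+j}\|E(\pi-\tilde\pi)\|_2\le2^\ell\cdot4\ell e^{4\ell}\epsilon\le e^{7\ell}\epsilon.\qquad∎$$

**Proof of Lemma 11.** Put $j=\lceil\eta\ell/4\rceil-1$. For each interval and each $k$, the search does the following.

1. Apply Lemma 15 to $(y-\hat x)^{\tau,\mu_k}$ on the undeleted times of the interval.
2. Pass the result to Lemma 8 with $\alpha=\mu_k$ and $\epsilon=K^2e^{-3\ell}$.
3. Test whether $(k,p,q_k)$ is a proposal.

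It keeps the first proposal found in each interval. We show that in a useful interval, the $k$ attaining $H(\tau)$ passes. Write $h=e^{H(\tau)}$.

*Polynomial approximation.* Consider the contribution of cell $k'$ to $r^{\tau,\mu_k}$ on $[0,\ell)$, and put $a=\mu_{k'}-\mu_k$. Evaluating $H$ at $\tau\pm W$ gives $N_{k'}(r,\tau)\le he^{-|a|W}$. If $|a|>\beta$, the contribution is therefore at most $he^{-|a|(W-\ell)}\le he^{-10\ell}$.

If $|a|\le\beta$, apply Lemma 12 to $r^{k'}$ in cell $k'$, with $c=0$ and $\phi(z)=(e^az-1)^{j+1}$. Since $n\ge1/\beta$, we have $|e^az-1|\le4\beta$ on the rescaled cell. So the differences of order $j+1$ of the contribution are at most $e^\ell K(4\beta)^{j+1}h$. By Newton's forward formula, the contribution differs from a polynomial of degree at most $j$ by at most
$$(2e)^\ell K(4\beta)^{j+1}h\le Ke^{-10\ell}h.$$

Summing over at most $Q$ cells, $r^{\tau,\mu_k}$ is within $QKe^{-10\ell}h$ of a polynomial of degree at most $j$. The margin of $U\cap I$ exceeds $j$. So Lemma 15 recovers $r^{\tau,\mu_k}$ to within $K^2e^{-3\ell}h$. Lemma 8 then applies, with errors at most $K^7e^{-3\ell}h$.

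*Verification.* Since $\ell\ge10P$, we have $\nu\ge h/2\ge\zeta_1$. Also
$$N_k(q_k-\hat x-p,\tau)\le2K^7e^{-3\ell}h\le\nu/10.$$
Throughout the interval,
$$|(r-p)^{\tau,\mu_k}_t|\le2QK^7e^{-2\ell}h+Qe^{-10\ell}h\le\nu/(10K).$$
Thus all clean times in $U\cap I$ agree. They form a majority, and there are at least $\eta\ell/4\ge n_2$ of them. ∎

**Proof of Theorem 7.** Each activation step activates at most $2d/\eta$ cells. We show that it always activates a new cell occupied by $x$. By induction there are then at most $d$ such steps. It follows that $r$ always has order at most $Q$ and occupies at most $3d^2/\eta$ cells.

*Deletions preserve the margin.* Suppose Step 4 deletes $A\cup A_k$. The bound $N_k(r,0)\le\rho_k$ is true if $A_k=\emptyset$, by (3). It is also true if $A_k$ contains $n_1$ clean times, by Lemma 10. On the other hand, it is false if $A$ contains $n_1$ clean times, again by Lemma 10.

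So one of the two sets has $n_2$ elements, of which fewer than $n_1$ are clean. The deletion thus removes at least $n_2-n_1$ errors and at most $n_2+n_1$ clean times. It lowers the margin by at most $2n_1$. There are at most $n/n_2$ deletions. The margin of $U$ starts at $2\eta n$ or more, so it stays at least $\eta n$.

*There are many useful intervals.* We have $W=O_\eta(d^6+d^3\log n)$. For $n\ge C_\eta d^8$, the ignored remainder and the intervals starting within $W$ of a breakpoint of $H$ cover at most $\eta n/4$ times. The intervals with margin below $\eta\ell/4$ contribute at most $\eta n/4$ to the total margin. So at least $\eta n/(2\ell)$ intervals are useful.

*Activations make progress.* If Step 1 does not stop, then $|r_t|>\zeta_0$ at some clean time. By (1), $e^H\ge2\zeta_1$ on $[1,n]$. So by Lemma 11 every useful interval returns a proposal. Its agreeing majority contains at least $\eta\ell/8\ge n_1$ clean times. By Lemma 10, its cell has $r^k\ne0$.

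In an activation step all these cells are inactive, so $r^k=x^k$ for them. There are at most $d$ cells with $x^k\neq0$. One of them is therefore proposed at least $\eta n/(2d\ell)$ times and is activated, as claimed.

*Termination.* Between resets, each update divides some $\rho_k$ by at least 4, and leaves $\rho_k\ge0.2\zeta_1e^{-(B+1)n}$. So the algorithm stops after polynomially many rounds. At that point $|r_t|\le\zeta_0$ at $2\eta n\ge n_1$ or more clean times. By Lemma 14 this holds on a block. Then (3) and (1) give $|r_t|\le QKe^{2(B+1)n}\zeta_0\le\zeta$ on $[n]$. ∎

### B.4 Finite Precision

First clip $y$ to $[-e^B,e^B]$. This creates no new outliers and reverses no signs. Below, "poly" means a polynomial in $n$, $B$ and $\log(1/\zeta)$.

All estimates stay bounded by $2^{\rm poly}$. In ERTSE the cell errors decrease. In ERTSE+ each change to $\hat x^k$ has $N_k(\cdot,0)=O(\rho_k)$, and $\rho_k$ decreases geometrically. In every round that does not stop, $e^H$ is at least $2^{-\rm poly}$ on $[1,n]$. So every tolerance used in the analysis is at least $2^{-\rm poly}$. Every numerical test that must succeed does so with constant-factor slack, and a proposal is accepted only when its inequalities are verified.

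It therefore suffices to work to absolute accuracy $2^{-\rm poly}$. An additive error $\epsilon$ in the GHR objective adds at most $\epsilon/\eta$ to the bound in Theorem 2. Convex optimization, singular vectors and polynomial factorization can all be computed to this accuracy in polynomial time [24, 25].

In Lemma 13, the perturbation can make the extreme coefficients at least $2^{-\rm poly}$. The kept and discarded roots are separated, so splitting $p'$ is a linear problem with condition number $2^{\rm poly}$. We store each component by rounded roots, in conjugate pairs, and rounded initial values. The stored object is an exact recurrence of no larger order, and its values on $[n]$ change by $2^{-\rm poly}$. The spare $\kappa$ in Lemma 13 preserves its depth. This proves the running-time claims of Theorems 6 and 7. ∎
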